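# On the Bit Complexity of Distributed Stochastic Bilevel Optimization over an Arbitrary Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel algorithms are usually compared by their number of gossip rounds, which does not reveal how much communication the problem itself requires. This paper studies the total number of bits that $K$ participants must exchange to find an $\epsilon$-stationary point of a nonconvex-strongly-convex bilevel problem with upper and lower dimensions $d_x$ and $d_y$. On every connected network, when $d_x\ge1/\epsilon$, this number is $\tilde\Theta((d_x+d_y)\Gamma\epsilon^{-2})$, where $\Gamma$ is an explicit graph parameter of order between $\sqrt K$ and $K$. The lower bound is unconditional: participants may know their functions exactly, compute without limit, and encode messages arbitrarily. When $d_x<1/\epsilon$, occasionally communicating a Jacobian reduces the lower-level cost to $\tilde O(Kd_y\sqrt{d_x}\,\epsilon^{-3/2})$, and this dependence on $d_x$, $d_y$ and $\epsilon$ is optimal as well.

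## 1 Introduction

Hyperparameter optimization and meta-learning choose some variables so that a model trained with them performs well. When the data are spread over a network of $K$ participants, the task is

$$\min_{x\in\mathbb R^{d_x}}F(x)=\frac1K\sum_{k=1}^Kf^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1K\sum_{k=1}^Kg^{(k)}(x,y).\tag{1}$$

Participant $k$ has access only to $f^{(k)}$ and $g^{(k)}$, and talks only to its neighbors. The goal is a point with $\|\nabla F(x)\|\le\epsilon$.

Gao, Gu and Thai (2023) gave some of the first algorithms for (1). For identically distributed data, their variance-reduced method needs $O(K^{-1}\epsilon^{-3}(1-\lambda)^{-2})$ rounds in the present accuracy convention, where $1-\lambda$ is the spectral gap. Their paper raises two questions. How do the topology and the number of participants affect the cost? And should Hessian and Jacobian matrices be communicated?

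Analyzing particular algorithms cannot settle either question. Standard lower bounds cannot either, because they restrict what participants may compute and send. To compare a method that sends a few matrices with one that sends many compressed vectors, one must count bits and allow all protocols.

We do so here. An *$(n,p,r)$-family* consists of $n\ge2$ sets of $pK$ nodes each, at pairwise graph distance at least $r\ge1$. Define

$$\Gamma=\max\{\,r\,p\,n^{3/2}:\text{ the network contains an }(n,p,r)\text{-family}\,\}.\tag{2}$$

The contributions are as follows.

- We give an algorithm that sends $\tilde O((d_x+d_y)\Gamma\epsilon^{-2})$ bits on every network for small $\epsilon$. It allows heterogeneous data and keeps the linear speedup in samples.
- For $d_x\le\min\{d_y,1/\epsilon\}$, we give an algorithm that sends Jacobians and needs $\tilde O(d_x\Gamma\epsilon^{-2}+Kd_y\sqrt{d_x}\epsilon^{-3/2})$ bits.
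- Our main result is a lower bound for arbitrary protocols, on every network, down to polylogarithmic $d_x$. It matches the first algorithm when $d_x\ge\min\{d_y,1/\epsilon\}$. Otherwise it matches the better algorithm within a factor $K^{1/4}$, and without this factor on rings and paths. These comparisons ignore logarithms, and a factor $\epsilon^{o(1)}$ when $d_x$ is subpolynomial in $1/\epsilon$.

## 2 Related Works

Decentralized bilevel optimization was introduced concurrently by Gao et al. (2023), Chen et al. (2022) and Yang et al. (2022). The last of these communicates Hessians and Jacobians, while Chen et al. (2023) handle heterogeneous data with vectors only. Recent bilevel lower bounds (Chen, Ji and Zhang, 2025; Gu et al., 2026; Pan and Yang, 2026) count oracle calls. They do not constrain participants who know their own functions.

For single-level problems, round-optimal gossip methods are known (Scaman et al., 2017; Lu and De Sa, 2021; Yuan et al., 2022), and token methods reduce the number of transmissions (Hendrikx, 2023; Even, 2023). The lower bounds for compression of Huang et al. (2022) and He et al. (2023) restrict the algorithm and let an adversary choose the compressor. Tyurin (2026) treats every graph under bandwidth constraints, for zero-respecting methods and data-independent sparsifiers, and asks for these restrictions to be removed. Unconditional bounds go back to Tsitsiklis and Luo (1987). Those of Alistarh and Korhonen (2021) and Ghadiri et al. (2024) concern global minimization and do not give the factor $\epsilon^{-2}$ for stationary points.

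Several ingredients below are borrowed.

- The estimator is a dyadic form of nested variance reduction (Zhou et al., 2018), applied to the joint system of Dagréou et al. (2022) with a normal map (Robinson, 1992). The clustering is standard ball growing (Awerbuch, 1985; Linial and Saks, 1993).
- The second algorithm combines adjoint error correction (Pierce and Giles, 2000) with the schedule of lazy Hessian methods (Doikov et al., 2023).
- The hard function descends from the chains of Carmon et al. (2020) and Arjevani et al. (2023). Hiding a weak signal in an average of individually smooth functions appears in the oracle lower bound of Peng et al. (2026).
- Pointers hidden in set intersections are due to Assadi et al. (2019). Communication bounds for local search appear in Babichenko et al. (2019), and summing over disjoint cuts follows Chattopadhyay et al. (2014).

## 3 Preliminaries

**Hypergradient.** Let $f$ and $g$ be the averages of the local functions. With all derivatives taken at $(x,y^*(x))$, put $v^*(x)=(\nabla^2_{yy}g)^{-1}\nabla_yf$. Then

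$$\nabla F(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x),\qquad J^*(x):=Dy^*(x)=-(\nabla^2_{yy}g)^{-1}(\nabla^2_{xy}g)^\top .$$

**Communication Model.** The network is a known connected undirected graph on a set $V$ of $K\ge2$ nodes, with shared randomness. In each time slot, each participant sends $0$, $1$ or nothing on each incident edge. Its choice is any measurable function of its own data, the randomness, and what it has received. After at most $\tau$ slots, a designated participant outputs $\hat x$.

The cost is the total number of bits sent. Silence is free, so a time limit is needed to stop timing from carrying unlimited information. The limit enters the lower bound only through $\log\tau$.

**Notations.** Let $d=d_x+d_y$. Matrix norms are operator norms unless stated otherwise. The constants $c,C>0$ may depend on $L,\mu,\Delta,\sigma$ from Section 5, but not on the graph, the dimensions or $\epsilon$. The notation $\tilde O$ also hides powers of $\log(Kd/\epsilon)$.

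## 4 Decentralized Stochastic Bilevel Optimization Algorithms

Both algorithms use one procedure. It moves a point held by a root node against the average $H$ of local maps $H^{(k)}$. Changes of $H$ over short intervals are estimated from a few participants, and changes over long intervals from many. Lemma 1 supplies the root, the sampling probabilities and the trees.

> **Procedure NSD$(H,u_0,T)$ (nested sampling descent, step length $\eta$).** Let $\ell_T=\lceil\log_2T\rceil+1$. For $t=0,\dots,T-1$:
>
> 1. If $t\ge1$, let $2^\nu$ be the largest power of two dividing $t$, and let $t^-=t-2^\nu$. Draw $S\subseteq V$ with the probabilities $\pi_k$ of Lemma 1 for $s=\ell_T4^\nu$. If $t=0$, use $S=V$ and $\pi_k=1$, and omit all terms indexed by $t^-$.
> 2. The root sends $u_t$ and $u_{t^-}$ to $S$ along a tree.
> 3. Each $k\in S$ averages $H^{(k)}(u_t;\xi)-H^{(k)}(u_{t^-};\xi)$ over $\lceil b_t/(K\pi_k)\rceil$ fresh samples and divides by $K\pi_k$. The results are summed along the tree, giving $\delta_t$.
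> 4. The root sets $\hat H_t=\hat H_{t^-}+\delta_t$ and $u_{t+1}=u_t-\eta\hat H_t/\|\hat H_t\|$, with $0/0=0$.

The batch size is $b_t=\ell_T\eta^{-2}$. Under Assumption 4 it is $b_t=\ell_T\min\{4^\nu,\eta^{-2}\}$ for $t\ge1$. Transmitted numbers are rounded as in Lemma 2.

**Algorithm 1 (vectors only).** Let $u=(x,y,v)$, and let $\bar v$ be the projection of $v$ onto the ball of radius $L/\mu$. For a small constant $\theta$, define

$$H^{(k)}(u)=\Big(\theta\big(\nabla_xf^{(k)}-\nabla^2_{xy}g^{(k)}\bar v\big),\ \ \nabla_yg^{(k)},\ \ \nabla^2_{yy}g^{(k)}\bar v-\nabla_yf^{(k)}+L(v-\bar v)\Big).\tag{3}$$

Run NSD$(H,0,T)$ and output the $x$-part of a uniformly random iterate.

**Algorithm 2 (lazy Jacobians).** Let $T_1=\lceil(d_x\eta)^{-1/2}\rceil$. Starting at $x=0$, run $\lceil T/T_1\rceil$ epochs of the following form.

1. Let $x'$ be the current point, rounded. Compute $y'\approx y^*(x')$ and $v'\approx v^*(x')$ by Lemma 4, and broadcast all three.
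2. In the first epoch and every $d_x$ epochs afterwards, also compute and broadcast $J\approx J^*(x')$.
3. Run $T_1$ steps of NSD on $x$ alone with the maps below, whose derivatives are evaluated at $(x,y'+J(x-x'))$:

$$H^{(k)}(x)=\nabla_xf^{(k)}-\nabla^2_{xy}g^{(k)}v'+J^\top\big(\nabla_yf^{(k)}-\nabla^2_{yy}g^{(k)}v'\big).\tag{4}$$

Output a uniformly random iterate. Step 3 transmits only $d_x$-dimensional vectors.

## 5 Convergence Analysis

**Assumption 1.** Each $g^{(k)}$ is $\mu$-strongly convex in $y$.

**Assumption 2.** The maps $\nabla f^{(k)}$, $\nabla_yg^{(k)}$, $\nabla^2_{xy}g^{(k)}$ and $\nabla^2_{yy}g^{(k)}$ are $L$-Lipschitz, and $\|\nabla_yf^{(k)}\|\le L$. At the origin, $\|\nabla f^{(k)}\|$ and $\|\nabla_yg^{(k)}\|$ are at most $L$. Finally, $F(0)-\inf F\le\Delta$.

**Assumption 3.** Participant $k$ can draw unbiased samples of these four maps with variance at most $\sigma^2$.

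**Assumption 4 (optional).** The sampled maps are $L$-Lipschitz in mean square.

### 5.1 Convergence Rate of Algorithm 1

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $\eta=c\epsilon$ and $T=\lceil C\epsilon^{-2}\rceil$ satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of bits is*

$$\tilde O\big(d\,(K+\Gamma\epsilon^{-2})\big).$$

*It uses $O(\mathrm{diam}\cdot\epsilon^{-2})$ rounds of vector exchange. Each participant draws $\tilde O(\epsilon^{-2}+\epsilon^{-4}/K)$ samples in expectation, and $\tilde O(\epsilon^{-2}+\epsilon^{-3}/K)$ under Assumption 4.*

The leading sample terms match the single-level lower bounds of Arjevani et al. (2023), divided among $K$ participants.

### 5.2 Convergence Rate of Algorithm 2

**Theorem 2.** *Under Assumptions 1–3, if $d_x\le\min\{d_y,1/\epsilon\}$, Algorithm 2 with $\eta=c\epsilon$ and $T=\lceil C\epsilon^{-2}\rceil$ satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Its expected number of bits is*

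$$\tilde O\big(d_x\Gamma\epsilon^{-2}+Kd_y\sqrt{d_x}\,\epsilon^{-3/2}\big).$$

### 5.3 Lower Bound for All Protocols

**Theorem 3.** *Let $\Lambda=\log(Kd\tau/\epsilon)$, and suppose that $\mu\le L/4$, $\epsilon\le c/\sqrt K$ and $d_x\ge C\Lambda^3$. Give every participant its two functions exactly. Suppose a protocol achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $1/2$, at expected cost at most $\mathsf B$, on every instance satisfying Assumptions 1–2. Then, for every $(n,p,r)$-family, with $a=p\sqrt n$,*

$$\mathsf B\ \ge\ \frac{c\,\epsilon^{C/\log d_x}}{\Lambda^2}\cdot\frac{rn}{\epsilon^2}\Big(d_x\,a+d_y\min\big\{a,\sqrt{a\epsilon d_x}\big\}\Big).$$

*The $d_x$ term already holds when no $f^{(k)}$ depends on $y$.*

Let $\mathsf{Bits}$ be the least possible $\mathsf B$ when $\tau$ is a sufficiently large fixed polynomial in $Kd/\epsilon$.

**Corollary 1.** *Assume the conditions of Theorem 3, and $d_x\ge\epsilon^{-\gamma}$ for an arbitrary fixed $\gamma>0$.*

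*(i) If $d_x\ge\min\{d_y,1/\epsilon\}$, then $\mathsf{Bits}=\tilde\Theta(d\,\Gamma\epsilon^{-2})$ on every network.*

*(ii) Otherwise, put $\mathsf M=d_y\min\{\Gamma\epsilon^{-2},K\sqrt{d_x}\epsilon^{-3/2}\}$. Then*

$$\tilde\Omega\big(d_x\Gamma\epsilon^{-2}+K^{-1/4}\mathsf M\big)\le\mathsf{Bits}\le\tilde O\big(d_x\Gamma\epsilon^{-2}+\mathsf M\big).$$

*On rings and paths, the upper bound is tight.*

*Proof.* For the upper bounds, run the algorithms at accuracy $\epsilon/4$. They send at least one bit per slot, so we may stop them after $100$ times their expected cost. Markov's inequality gives success probability above $1/2$.

For the lower bounds, $\epsilon^{C/\log d_x}\ge e^{-C/\gamma}$ and $a\le1$. The maximizer of (2) therefore gives $\tilde\Omega(\Gamma\epsilon^{-2}(d_x+d_y\min\{1,\sqrt{\epsilon d_x}\}))$. This proves (i), and also (ii) when $\epsilon d_x\ge K^{-1/2}$ or $\Gamma=\Theta(K)$. When $\epsilon d_x<K^{-1/2}$, the family of all singletons has $a=K^{-1/2}$ and gives $\tilde\Omega(K^{3/4}d_y\sqrt{d_x}\epsilon^{-3/2})$. ∎

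**Discussion.** With at least $1/\epsilon$ upper-level variables, sending matrices cannot save more than logarithmic factors in the worst case. Neither can compression or local computation. With fewer variables and large $d_y$, sending Jacobians can save a polynomial factor. On a ring, the transition occurs at $d_x\approx1/\epsilon$.

**Remark 1.** Part (i) includes single-level nonconvex optimization with smooth local functions. On a star, the usual federated architecture, its bit complexity is $\tilde\Theta(d\sqrt K\epsilon^{-2})$.

## 6 Examples

The family of singletons gives $\Gamma\ge\sqrt K$. In any family, $pn\le1$, and the neighborhoods of radius $\lceil r/2\rceil-1$ of the sets are disjoint. Each has at least $r/2$ nodes, so $rn\le2K$ and

$$rpn^{3/2}\le r\sqrt n\le\sqrt{2K\cdot\mathrm{diam}}.$$

If every ball of radius $\varrho\le\mathrm{diam}$ has $\Omega(\varrho^2)$ nodes, the same argument gives $\Gamma=\Theta(\sqrt K)$. Two distant quarters of a ring or path give $\Gamma=\Theta(K)$.

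The table compares the coefficient of $d\epsilon^{-2}$ with that of round-optimal single-level gossip, which uses every edge in every round.

| Network | Gossip: edges$/\sqrt{1-\lambda}$ | Optimal: $\Gamma$ |
|---|---|---|
| Ring or path | $K^2$ | $K$ |
| Two-dimensional torus | $K^{3/2}$ | $\sqrt K$ |
| Bounded-degree expander | $K$ | $\sqrt K$ |

In total traffic, a two-dimensional mesh is therefore as good as an expander, despite its small spectral gap.

## 7 Conclusions

When the upper-level dimension is at least $\min\{d_y,1/\epsilon\}$, the parameter $\Gamma$ determines the bit complexity of decentralized bilevel optimization on every network. Below that threshold, the lower-level cost changes its exponent in $\epsilon$. Three things remain open: the factor $K^{1/4}$ in Corollary 1(ii), the logarithms, and the dependence on $L/\mu$, which is treated as a constant here.

# Supplementary Materials

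## A Proof

### A.1 Proof Sketch

**Theorems 1 and 2.** A network average can be estimated with variance $1/s$ along a tree of $\tilde O(\Gamma\sqrt s)$ edges. NSD needs $s\approx4^\nu$ once in $2^\nu$ steps, so a step costs $\tilde O(\Gamma)$ vectors on average. In Algorithm 2, the errors of the stale Jacobian and the stale vectors multiply, so both can be refreshed rarely.

**Theorem 3.** The upper-level variable contains a counter. In each state of the counter, the lower-level solution is a different *key*, the normalized sum of $n$ private random vectors. The key unlocks a pointer that advances the counter, and only the last state is stationary. We show that finding the last pointer confines every key to a short list. By an entropy power inequality, this takes $\tilde\Omega(n)$ bits per key coordinate across each of about $r/2$ cuts.

### A.2 Proof of Theorem 1

#### A.2.1 Characterization of Sampling on the Network

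**Lemma 1.** *There is a root $o$ such that, for every $s\ge1$, there are $\pi_k\in[K^{-2},1]$ with $K^{-2}\sum_k(1/\pi_k-1)\le1/s$ and the following property. If $S$ contains each $k$ independently with probability $\pi_k$, then $S\cup\{o\}$ lies in a tree of depth $O(\mathrm{diam})$ with $O(\Gamma\sqrt s\log^6K)$ edges in expectation.*

*Proof.* Let $\ell=\lceil\log_2K\rceil+1$.

*Clusters.* For every integer $r\ge0$, we can partition $V$ into clusters of diameter at most $2r\ell$, using at most $\ell$ colors, so that clusters of one color are at distance more than $r$. To build one color, let $X$ be the set of uncolored nodes and pick $k\in X$. Take the least $i$ with

$$|B(k,(i+1)r)\cap X|\le2|B(k,ir)\cap X|,$$

so that $i\le\log_2K$. Make $B(k,ir)\cap X$ a cluster, delete $B(k,(i+1)r)$ from $X$, and repeat until $X$ is empty. Each color covers at least half of the uncolored nodes.

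*Root.* Take $r=\lceil8\Gamma\rceil$. Some cluster $V_0$ of the first color has at least $K/4$ nodes. Otherwise that color would split into two sets of at least $K/8$ nodes at distance more than $r$, contradicting (2). Choose $o\in V_0$. By (2), the fraction of nodes at distance at least $t$ from $V_0$ is at most $4\Gamma/t$. Hence the average distance to $o$ is $O(\Gamma\ell)$.

*Groups.* For $0\le i<\ell$, take the partition with $r=\lfloor2^i/(4\ell)\rfloor$ and keep the clusters at distance at least $2^{i-1}$ from $o$. Group the kept clusters by $i$, by color, and by $\lfloor\log_2(\text{size})\rfloor$. There are at most $\ell^3$ groups. If a group $A$ at scale $i$ has $n_A$ clusters covering $p_AK$ nodes, then

$$2^ip_A\sqrt{n_A}=O(\Gamma\ell).\tag{5}$$

For $n_A\ge2$ this follows from (2), since each cluster has at least $p_AK/(2n_A)$ nodes. For $n_A=1$ it follows from the bound on the average distance.

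*Probabilities.* Every $k\ne o$ is covered at scale $0$. Let $\omega_k$ be the least $p_A$ among groups covering $k$. Put $\pi_k=\min\{1,s\ell^3\omega_k/K\}$ and $\pi_o=1$. Then

$$\frac1{K^2}\sum_k\Big(\frac1{\pi_k}-1\Big)\le\frac1{s\ell^3}\sum_A\ \sum_{k\text{ covered by }A}\frac1{Kp_A}\le\frac1s .$$

The expected number of clusters of $A$ that meet $S$ is at most $\min\{n_A,s\ell^3p_A^2\}\le p_A\sqrt{s\ell^3n_A}$.

*Tree.* Let $N_0=S\cup\{o\}$. Let $N_{i+1}\ni o$ be a maximal subset of $N_i$ with pairwise distances at least $2^{i+1}$. Join each point of $N_i\setminus N_{i+1}$ to $N_{i+1}$ by a shortest path. A breadth-first tree of the union has depth $O(\mathrm{diam})$ and at most $\sum_i2^{i+1}(|N_i|-1)$ edges.

Clusters at scale $i$ have diameter at most $2^{i-1}$, so the points of $N_i\setminus\{o\}$ lie in distinct kept clusters. Summing over groups and using (5) completes the proof. ∎

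#### A.2.2 Characterization of Gradient Estimators

**Lemma 2.** *Let $H^{(k)}:\mathbb R^q\to\mathbb R^q$ be $C$-Lipschitz, with unbiased samples of variance at most $C$. Then NSD satisfies $\mathbb E\|\hat H_t-H(u_t)\|^2\le C\eta^2$ and sends $\tilde O(q(K+\Gamma T))$ bits in expectation. The hidden logarithms include $\log(2+\|u_0\|+\max_k\|H^{(k)}(u_0)\|)$.*

*Each participant draws $\tilde O(T+T\eta^{-2}/K)$ samples in expectation. If the samples are Lipschitz in mean square, the smaller batches give $\tilde O(T+(\eta^{-2}+T/\eta)/K)$.*

*Proof.* Round the transmitted points and each participant's contribution to a grid of mesh $\eta/(K\ell_T\sqrt q)$. Sums along the tree are then exact. The rounded points satisfy $\|\bar u_t-\bar u_{t^-}\|\le3\cdot2^\nu\eta$.

Before the contributions are rounded, $\delta_t$ has conditional mean $H(\bar u_t)-H(\bar u_{t^-})$. Its conditional variance is at most $C4^\nu\eta^2/s+\mathsf V/b_t$, where $\mathsf V$ bounds the variance of one sampled difference. For $t=0$ the first term is absent. We have $\mathsf V\le C$, and also $\mathsf V\le C4^\nu\eta^2$ in the mean-square case. So the variance is at most $C\eta^2/\ell_T$.

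The estimate $\hat H_t$ is a sum of at most $\ell_T$ such terms. Their means telescope to $H(\bar u_t)$, their noises are martingale differences, and their rounding errors total at most $\eta$. This proves the error bound.

Each $\nu$ occurs at most $T/2^\nu$ times, so Lemma 1 bounds the expected total number of tree edges by $\tilde O(K+\Gamma T)$. An integer $z$ has a self-delimiting code of length $O(\log(2+|z|))$. Given $S$ and the past, every transmitted integer has polynomially bounded expected size, because $\pi_k\ge K^{-2}$ and $\|u_t-u_0\|\le T\eta$. Jensen's inequality gives the bit bound.

Participant $k$ draws at most $1+b_t/K$ samples at step $t$ in expectation. Sum this over $t$, using $\min\{4^\nu,\eta^{-2}\}\le2^\nu/\eta$ in the mean-square case. ∎

#### A.2.3 Proof of Theorem 1

By Assumptions 1–2, the maps $y^*$, $v^*$, $J^*$, $\nabla F$ and (3) are $C$-Lipschitz, and $\|v^*\|,\|J^*\|\le L/\mu$. Put

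$$r=(r_x,r_y,r_v)=(\nabla F(x),\ y-y^*(x),\ v-v^*(x)).$$

**Lemma 3.** *For suitable constants $A$ and $\theta$, the potential $\Psi(u)=F(x)-\inf F+\frac A2\|r_y\|^2+\frac12\|r_v\|^2$ satisfies, for every vector $\hat H$,*

$$\Psi(u-\eta\hat H/\|\hat H\|)\le\Psi(u)-c\eta\|r\|+C\eta\|\hat H-H(u)\|+C\eta^2 .$$

*Proof.* Write $H=(\theta H_x,H_y,H_v)$ and $\varrho^2=\|r_y\|^2+\|r_v\|^2$. Since $H(x,y^*,v^*)=(\theta\nabla F,0,0)$, we have $\|H_x-r_x\|\le C\varrho$ and $\|H\|\le C\|r\|$. Strong convexity gives $\langle H_y,r_y\rangle\ge\mu\|r_y\|^2$.

Let $Q=\nabla^2_{yy}g(x,y^*)$, $v_1=\bar v-v^*$ and $v_2=v-\bar v$. The projection gives $\langle v_1,v_2\rangle\ge0$, so

$$\langle Qv_1+Lv_2,v_1+v_2\rangle\ge\tfrac12v_1^\top Qv_1+\tfrac L2\|v_2\|^2\ge\tfrac\mu4\|r_v\|^2 .$$

Hence $\langle H_v,r_v\rangle\ge\frac\mu4\|r_v\|^2-C\|r_y\|\|r_v\|$.

For any step $s$, we have $\Psi(u+s)\le\Psi(u)+\Phi(s)+C\|s\|^2$, where

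$$\Phi(s)=\langle r_x,s_x\rangle+A\langle r_y,s_y\rangle+\langle r_v,s_v\rangle+C(A\|r_y\|+\|r_v\|)\|s_x\|.$$

The function $\Phi$ is positively homogeneous and $C\|r\|$-Lipschitz. Choosing $A$ large and then $\theta$ small gives

$$\Phi(-H)\le-\theta\|r_x\|^2-\tfrac\mu8\varrho^2+C\theta\varrho(\|r_x\|+\varrho)\le-c\|r\|^2 .$$

Let $s$ be the actual step, and let $c'$ be a small constant. If $\|\hat H-H\|<c'\|r\|$, then $\Phi(-\hat H)\le-c\|r\|^2$ and $\|\hat H\|\le C\|r\|$, so $\Phi(s)\le-c\eta\|r\|$. Otherwise $\Phi(s)+c\eta\|r\|\le C\eta\|r\|\le C\eta\|\hat H-H\|$. ∎

We have $\Psi(0)\le C$. The samples of (3) satisfy the hypotheses of Lemma 2 because $\bar v$ is bounded. Summing Lemma 3 gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le\frac C{\eta T}+C\eta\le\epsilon .$$

The remaining claims follow from Lemmas 1 and 2. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *For $\|x'\|\le C/\eta$, one can compute and broadcast $y'$ and $v'$ with expected errors $O(\eta)$ using $\tilde O(Kd)$ bits. One can also obtain $J$ with expected Frobenius error $O(\sqrt{d_x}\eta)$ using $\tilde O(Kd_xd_y)$ bits. Moreover, $\|v'\|,\|J\|\le C$.*

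*Proof.* Starting from zero, run the following iterations one after another. The last two use derivatives at $(x',y')$.

$$y\leftarrow y-\tfrac1L\nabla_yg(x',y),\quad v\leftarrow\Pi\big(v-\tfrac1L(\nabla^2_{yy}g\,v-\nabla_yf)\big),\quad J\leftarrow\Pi\big(J-\tfrac1L(\nabla^2_{yy}g\,J+(\nabla^2_{xy}g)^\top)\big).$$

Here $\Pi$ is the Euclidean or Frobenius projection onto $\{\|\cdot\|\le L/\mu\}$. Each map contracts by the factor $1-\mu/L$.

Compute each average on a spanning tree, with $\lceil\eta^{-2}/K\rceil$ samples per participant and rounding error $O(\eta)$. Including the effect of the error in $y'$, the expected perturbation per step is $O(\eta)$ for vectors and $O(\sqrt{d_x}\eta)$ for $J$. So $O(\log(d/\eta))$ steps suffice. ∎

*Proof of Theorem 2.* At $(x,y^*(x))$, with $Q=\nabla^2_{yy}g$, we have $\nabla_yf=Qv^*$ and $\nabla^2_{xy}g=-J^{*\top}Q$. The average of the expression (4), evaluated there, equals

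$$\nabla F(x)+(J-J^*(x))^\top Q\,(v^*(x)-v').$$

Let $\delta_J$ be the maximum of $\|J-J^*\|$ on the segment $[x',x]$, and note that $\delta_J\le C$. Then

$$\|y'+J(x-x')-y^*(x)\|\le\|y'-y^*(x')\|+\delta_J\|x-x'\|.$$

Combining the two displays gives

$$\|H(x)-\nabla F(x)\|\le C\big(\|y'-y^*(x')\|+\|v'-v^*(x')\|+\delta_J\|x-x'\|\big).$$

Within an epoch, $\|x-x'\|\le CT_1\eta$ and $\mathbb E\delta_J\le Cd_xT_1\eta$. Since $d_xT_1^2\eta\le4$, the expected error is $O(\eta)$. With Lemma 2, this yields $\mathbb E\|\hat H_t-\nabla F(x_t)\|\le C\eta$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|\hat H_t-\nabla F(x_t)\|+C\eta^2,$$

and summing proves convergence.

There are $O(\sqrt{d_x}\epsilon^{-3/2})$ epochs, each costing $\tilde O(Kd_y+d_x\Gamma T_1)$ bits. There are $O(1+d_x^{-1/2}\epsilon^{-3/2})$ Jacobians, each costing $\tilde O(Kd_xd_y)$ bits. Since $d_x\le1/\epsilon$, the total is as claimed. ∎

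### A.4 Proof of Theorem 3

Notation is local to this subsection. We choose absolute constants in the order $C_0$ (large), $\gamma_1$ (small), $\gamma_2$ (much smaller). Until A.4.5, $C$ is an absolute constant independent of these three. Put $\eta_0=e^{-16}$.

#### A.4.1 The Random Data

The neighborhoods of radius $\lceil r/2\rceil-1$ of the sets in the family are disjoint. Keep the $\lfloor n/2\rfloor$ sets with the smallest neighborhoods and call them $S_1,\dots,S_n$. This redefines $n$ and $a=p\sqrt n\in[1/K,1]$, changing them by constant factors.

The kept neighborhoods cover at most half of $V$. Choose a set $V_A$ of $\lfloor K/2\rfloor$ nodes outside them, called *Alice*. The set $V_B=V\setminus V_A$ is *Bob*.

Fix integers $h\ge1$ and $2\le b_h\le b\le m$, and put $b_\ell=b$ for $\ell<h$. Fix $R\ge1/(\gamma_2a)$ and put $R_\ell=R(C_0b)^{\ell-1}$. Let $T+1=b_1\cdots b_h$. A *state* $j\in\{0,\dots,T\}$ has digits $j_\ell\in\{0,\dots,b_\ell-1\}$, with $j_1$ least significant.

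Let $M=\lceil CK^2\tau T^3\rceil$ and $N=40TM^2$, and assume $m\ge C\log N$. Fix a set $\mathcal E$ of $N$ unit vectors in $\mathbb R^s$, with $s=O(\log N)$, whose pairwise inner products are at most $1/100$ in absolute value. Normalized random sign vectors provide such a set.

**Keys.** For $i\le n$ and $1\le j\le T$, draw $\xi_{i,j}$ uniformly from $m^{-1/2}[-1,1]^m$. The $j$-th key is $u_j=n^{-1/2}\sum_i\xi_{i,j}$.

Let $\mathcal N$ be a maximal $\eta_0$-separated subset of the ball of radius $\sqrt n$ in $\mathbb R^m$. By a volume bound, $\mathcal N$ can be colored greedily with $17^m$ colors so that points of one color are more than $8\eta_0$ apart. Let $\lambda_j\in\mathcal N$ be a point nearest to $u_j$, and let $\chi_j$ be its color.

For a state $j$, let $\Xi_{i,j}$ be the matrix with columns $\xi_{i,\,j-j_1+c+1}$ for $0\le c<b_1$, where $\xi_{i,T+1}=0$. It does not depend on the digit $j_1$. Put $U_j=n^{-1/2}\sum_i\Xi_{i,j}$. For $j<T$, column $j_1$ of $U_j$ is $u_{j+1}$.

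**Pointers.** For $1\le j\le T$, draw a table $G_j:\mathcal N\to\mathbb Z_M$, lists $A_j,B_j^\circ\in\mathcal E^{\mathbb Z_M}$, and a position $\beta_j\in\mathbb Z_M$. All draws are uniform and independent. Define

$$\alpha_0=0,\qquad\alpha_j=\alpha_{j-1}+G_j(\lambda_j),\qquad e_j=A_{j,\alpha_j}.$$

Let $B_j$ be $B_j^\circ$ with entry $\beta_j$ replaced by $e_j$.

Alice's nodes receive all the $A_j,G_j,\chi_j$. Bob's nodes receive all the $B_j$. Nodes of $S_i$ also receive $\xi_i=(\xi_{i,j})_j$.

Call the data *valid* if all $\|\Xi_{i,j}\|$ and $\|U_j\|$ are at most $C$ and, for each $j$, the $2M$ entries of $A_j$ and $B_j^\circ$ are distinct. By Lemma 10 and a union bound, the data are valid with probability at least $0.9$.

#### A.4.2 Characterization of the Hard Functions

Assume the data are valid. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

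$$\rho_A(u)=u\,(1-\psi(\|u\|/A)),\qquad\omega(t)=\int_0^t(1-\psi(|t'|/2))\,dt' .$$

The variables are blocks $z_{\ell,i}\in\mathbb R^s$ for $\ell\le h$ and $1\le i<b_\ell$, a selector $t\in\mathbb R^{b_1}$ indexed from $0$, and a key register $w\in\mathbb R^m$.

**Gates.** Put $\psi_{\ell,0}=1$, $\psi_{\ell,i}=\psi(\|z_{\ell,i}\|/R_\ell)$ and $\Theta_{\ell,i}=\psi_{\ell,i}\prod_{i'>i}(1-\psi_{\ell,i'})$. Then $\Theta_{\ell,\cdot}$ is the law of the last success among independent trials with success probabilities $\psi_{\ell,i}$. For functions $Z_j$ indexed by states, define

$$\mathbb A[Z]=\sum_j\Big(\prod_\ell\Theta_{\ell,j_\ell}\Big)Z_j .$$

**Lemma 5.** *Suppose that $|Z_j|\le P_0$ and $\|\nabla Z_j\|\le P_1$, and that $Z_j$ depends on $j$ only through digits of level at least $\ell$. Then the level-$\ell'$ part of $\nabla\mathbb A[Z]-\mathbb A[\nabla Z]$ has norm at most $CP_0/R_{\ell'}$ for $\ell'\ge\ell$, and all other parts vanish. Moreover,*

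$$\|\nabla^2\mathbb A[Z]-\mathbb A[\nabla^2Z]\|\le C(P_1/R_\ell+P_0/R_\ell^2).$$

*Proof.* Fix one level and drop its index. For constants $|c_i|\le1$, the function $\Phi=\sum_ic_i\Theta_i$ is multilinear in the $\psi_i$. A trial matters only if all later trials fail. Hence, for $i<i'$,

$$|\partial_i\Phi|\le2\prod_{l>i}(1-\psi_l),\qquad|\partial_i\partial_{i'}\Phi|\le2\prod_{l>i,\,l\ne i'}(1-\psi_l).$$

Since $\psi\ge0$ and $\psi''$ is bounded, we have $\psi'^2\le C\psi$, and so $\|\nabla\psi_i\|^2\le C\psi_i/R_\ell^2$. The sums

$$\sum_i\psi_i\prod_{l>i}(1-\psi_l)\qquad\text{and}\qquad\sum_{i<i'}\psi_i\psi_{i'}\prod_{l>i,\,l\ne i'}(1-\psi_l)$$

add up probabilities of disjoint events, so both are at most $1$. The first gives $\|\nabla\Phi\|\le C/R_\ell$. The second bounds the Frobenius norm of the off-diagonal blocks of $\nabla^2\Phi$ by $C/R_\ell^2$. The diagonal blocks have operator norm at most $C/R_\ell^2$.

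By duality, the first and second directional derivatives of $\Theta_{\ell,\cdot}$ have $\ell_1$-norms at most $C/R_\ell$ and $C/R_\ell^2$. The $\ell_1$-norm is multiplicative under tensor products, and the $R_\ell$ grow geometrically. The product rule now gives the lemma. ∎

**Wells.** Let $q_e(z)=\langle e,z\rangle-\frac34\|z\|$ for $e\in\mathcal E$. The cones $\{q_e>0\}$ are disjoint, since $\|e+e'\|<3/2$ for $e\ne e'$. With $\theta_0=\gamma_2/20$, define

$$\varphi_\ell(0)=0,\qquad\varphi_\ell'(q)=16\,\psi(q/\theta_0)\,(1-\psi(q/R_\ell)),$$

so that $0\le\varphi_\ell\le32R_\ell$.

The *home block* $z^{(j)}$ of a state $j\ge1$ is $z_{\ell,j_\ell}$, where $\ell$ is the level of its lowest nonzero digit. For this $\ell$, put

$$W_j(z)=-\sum_e\nu_{j,e}\,\varphi_\ell(q_e(z)),\qquad\nu_{j,e}=\mathbf 1[e\in A_j]+\mathbf 1[e\in B_j]-1 .$$

Thus $\nu_{j,e_j}=1$, and all other weights are $0$ or $-1$.

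Let $j[\ell,i]$ be the state that agrees with $j$ above level $\ell$, has digit $i$ at level $\ell$, and has zeros below. Define $Z^\ell_j=\sum_{1\le i<b_\ell}W_{j[\ell,i]}(z_{\ell,i})$.

**Selector and pull.** Put $Z^{\rm sel}_j=-R\,\omega(t_{j_1}/R)$ and $Z^{\rm pull}_T=0$. For $j<T$, put

$$Z^{\rm pull}_j=-\sum_{\alpha\in\mathbb Z_M}\ \sum_{\lambda\text{ of color }\chi_{j+1}}\psi\big(q_{A_{j,\alpha}}(z^{(j)})\big)\Big(1-\psi\Big(\frac{\|w-\lambda\|}{2\eta_0}\Big)\Big)\big\langle A_{j+1,\,\alpha+G_{j+1}(\lambda)},\ \rho_1(z^{(j+1)})\big\rangle .$$

For $j=0$, the first factor is replaced by $\mathbf 1[\alpha=0]$. The summands have disjoint supports, so $Z_j^{\rm pull}$ and its first two derivatives are bounded by $C$.

**The functions.** Define

$$\bar f=\sum_{\ell,i}\sqrt{1+\|z_{\ell,i}\|^2}+\sum_\ell\mathbb A[Z^\ell]+\gamma_1\Big(\frac{\|t\|^2}{2R}+\mathbb A[Z^{\rm sel}]\Big)+\gamma_2\,\mathbb A[Z^{\rm pull}].$$

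It splits as $\bar f=f_0+f_A+f_B$. Here $f_A$ contains the pull and the terms with $\mathbf 1[e\in A_j]$, $f_B$ contains the terms with $\mathbf 1[e\in B_j]$, and $f_0$ is public. Give Alice's nodes $\bar f^{(k)}=f_0+\frac K{|V_A|}f_A$ and Bob's nodes $\bar f^{(k)}=f_0+\frac K{|V_B|}f_B$. Both multipliers are at most $3$.

For $k\in S_i$, put

$$\bar g^{(k)}=\tfrac12\|w\|^2-\langle Y_i,\rho_{bR}(w)\rangle,\qquad Y_i=\frac1{aR}\,\mathbb A[\Xi_{i,\cdot}\,\rho_{bR}(t)].$$

All other nodes get $\frac12\|w\|^2$. The average $\bar g$ has the same form, with $Y=\frac1R\mathbb A[U_\cdot\,\rho_{bR}(t)]$ in place of $Y_i$.

We use two objectives. In *Case I*, $w$ is the lower-level variable and $\bar F(z,t)=\bar f(z,t,Y)$. In *Case II*, $w$ belongs to the upper level and $\bar F=\bar f+\bar g$.

**Lemma 6.** *The following hold.*

1. *The Hessian of $\bar g^{(k)}-\frac12\|w\|^2$ has norm at most $1/2$. The second derivative of $\nabla_w\bar g^{(k)}$ has norm at most $C/(abR^2)$.*
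2. *The minimizer of $\bar g$ in $w$ is $Y$. Moreover, $\|Y\|\le C\|t\|/R$ and $\|DY\|\le C/R$.*
3. *The Hessians of $\bar f^{(k)}$ and $\bar f^{(k)}+\bar g^{(k)}$ are bounded by an absolute constant $\bar L$, and $\|\nabla_w\bar f^{(k)}\|\le C\gamma_2$.*
4. *In both cases, $\bar F(0)-\inf\bar F\le Cb_hR_h$.*

*Proof.* Apply Lemma 5 to $\langle Y_i,v\rangle$ for unit vectors $v$, using $R_2\ge bR$. The derivatives of $Y_i$ of orders $0,1,2$ are bounded by $Cb/a$, $C/(aR)$ and $C/(abR^2)$. The same bounds hold for $Y$ with $a$ replaced by $1$. The derivative of $\rho_{bR}$ of order $l\le3$ is bounded by $C(bR)^{1-l}$. Since $aR\ge1/\gamma_2$, this proves claim 1.

We have $\|Y\|\le Cb<bR$, and $\rho_{bR}$ is the identity on that ball. So $\nabla_w\bar g$ vanishes at $Y$. Together with $\|\rho_{bR}(t)\|\le\|t\|$, this gives claim 2.

For claim 3, the matrix $\sum_\ell\mathbb A[\nabla^2Z^\ell]$ is block diagonal with bounded blocks, because $\|z\|\ge4\theta_0$ on the support of $\varphi_\ell\circ q_e$. The family $Z^\ell$ depends only on digits above $\ell$, and has $P_0\le32bR_\ell$ and $P_1\le C\sqrt b$. By Lemma 5, the remaining Hessian terms sum to at most $C\sum_\ell1/R_\ell\le C$. This applies to each of the three parts of the wells. Lemma 5 with $\ell=1$ handles the selector and the pull.

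At the origin, the first sum in $\bar f$ is minimal and all other terms vanish. The gated terms are bounded in total by $Cb_hR_h$. Finally, $\bar g\ge-\frac12\|Y\|^2\ge-\gamma_1\|t\|^2/(2R)$. This proves claim 4. ∎

#### A.4.3 Characterization of Stationary Points

**Lemma 7.** *Let $j\ge1$ have home level $\ell$, and let $\mathsf g$ be the gradient of $\sqrt{1+\|z\|^2}+W_j(z)$ at $z$.*

*(i) If $\|\mathsf g\|\le1/10$, then $z$ is either* full*, meaning $q_{e_j}(z)>R_\ell$, or* blank*, meaning $\|z\|<1$ and $q_{e_j}(z)<2\theta_0$.*

*(ii) If $z$ is blank, then $\|\mathsf g-\gamma_2e_j\|>\gamma_2/100$.*

*Proof.* Both claims are clear at $z=0$. Otherwise let $\hat z=z/\|z\|$, $\kappa=\|z\|/\sqrt{1+\|z\|^2}$, $q=q_{e_j}(z)$ and $\phi=\varphi'_\ell(q)$. Then

$$\mathsf g=\kappa\hat z-\sum_e\nu_{j,e}\,\varphi_\ell'(q_e(z))\,(e-\tfrac34\hat z).\tag{6}$$

At most one summand is nonzero. If no summand with $e\ne e_j$ is nonzero, then

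$$(\kappa+\tfrac34\phi)\hat z=\phi e_j+\mathsf g.\tag{7}$$

(i) If $2\theta_0\le q\le R_\ell$, then $\phi=16$, and taking norms in (7) gives $13\ge15.9$. So $q>R_\ell$ or $q<2\theta_0$.

Suppose that $q<2\theta_0$ and $\|z\|\ge1$, so that $\kappa>0.7$. Pair (6) with $\hat z$. Summands with $\nu_{j,e}\le0$ contribute nonnegatively, so $\phi>0$ and (7) holds. Then $\hat z$ lies within $1/7$ of the ray through $e_j$. Hence $\langle\hat z,e_j\rangle\ge0.95$ and $q\ge0.2$, a contradiction.

(ii) Suppose that $\|\mathsf g-\gamma_2e_j\|\le\gamma_2/100$. If a summand with $e\ne e_j$ is nonzero, then $\langle e,z\rangle>\theta_0$. Pairing (6) with $e$ gives $\langle\mathsf g,e\rangle\ge0.7\theta_0=0.035\gamma_2$. This contradicts $\langle\mathsf g,e\rangle\le0.02\gamma_2$.

So (7) holds, and its right side is within $\gamma_2/100$ of $(\phi+\gamma_2)e_j$. It follows that $\|z\|\ge\kappa\ge0.99\gamma_2$ and $\langle\hat z,e_j\rangle\ge0.95$. Then $q\ge0.19\gamma_2>2\theta_0$, so $z$ is not blank. ∎

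**Lemma 8.** *In both cases, $\|\nabla\bar F\|\le\epsilon_0:=\gamma_2/100$ implies $q_{e_T}(z^{(T)})>0$. Such a point therefore determines $e_T$.*

*Proof.* In Case I, put $w=Y$. Then $\nabla\bar F=\nabla_{z,t}\bar f+DY^\top\nabla_w\bar f$. In Case II, $\|\nabla_w\bar g\|\le C\gamma_2$ and $\nabla_{z,t}\bar F=\nabla_{z,t}\bar f-DY^\top\rho_{bR}(w)$. By Lemma 6 and $1/R\le\gamma_2$, both cases give

$$\|w-Y\|\le C\gamma_2,\qquad\|\nabla_{z,t}\bar f\|\le C\gamma_2(1+\|t\|/R).\tag{8}$$

Coordinate $c$ of $\nabla_t\bar f$ is $\gamma_1(t_c/R-\Theta_{1,c}\,\omega'(t_c/R))$, and $0\le\omega'\le1$. For small $\gamma_2/\gamma_1$, (8) gives $\|t\|/R\le1+\frac13(1+\|t\|/R)$. Thus $\|t\|\le2R$.

We now go down through the levels. Suppose every block above level $\ell$ is blank or full. A full block at level $\ell'$ has norm above $4R_{\ell'}$. So the gates above level $\ell$ are locally constant and select digits $j_h,\dots,j_{\ell+1}$, each being the index of the last full block, or $0$ if there is none.

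By Lemma 5, $\nabla_{z_{\ell,i}}\bar f$ differs from the vector $\mathsf g$ of Lemma 7 for the state $j[\ell,i]$ by at most

$$C\sum_{\ell'<\ell}\frac{bR_{\ell'}}{R_\ell}+C\gamma_1+C\gamma_2\le\frac C{C_0}+C\gamma_1+C\gamma_2 .$$

With (8) and the choice of constants, $\|\mathsf g\|\le1/10$. So every block of level $\ell$ is blank or full.

By induction, all gates are locally constant and select a single state $j$. Then $Y$ is locally independent of $z$, and $\|\nabla_z\bar f\|\le\epsilon_0$. If $j\ge1$, its home block is full with respect to $e_j$. It remains to exclude $j<T$.

Suppose that $j<T$. The home block of $j+1$ is $z_{\ell,j_\ell+1}$, where $\ell$ is the lowest level with $j_\ell<b_\ell-1$. This block is blank, and its well is $W_{j+1}$.

Since $\|t\|\le2R$, we have $\omega'(t_{j_1}/R)=1$ and $\rho_{bR}(t)=t$. By (8), $t/R$ is within $C\gamma_2/\gamma_1$ of the coordinate vector with index $j_1$. Hence $\|w-u_{j+1}\|\le C\gamma_2/\gamma_1\le\eta_0$, and $\|w-\lambda_{j+1}\|\le2\eta_0$.

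Only the summand $(\alpha_j,\lambda_{j+1})$ of $Z_j^{\rm pull}$ is active, and its first two factors equal $1$. So the gradient of $\bar f$ in the block $z^{(j+1)}$ is $\mathsf g-\gamma_2e_{j+1}$. This contradicts Lemma 7(ii). ∎

#### A.4.4 Characterization of Transcripts

The next lemma says that two parties can locate a planted common entry only by nearly revealing the key that points to it.

**Lemma 9.** *Let $\Omega$ be finite. Let $G:\mathcal N\to\mathbb Z_M$, $A,B^\circ\in\Omega^{\mathbb Z_M}$ and $\beta\in\mathbb Z_M$ be uniform, let $X$ have any law, and let all five be independent. Put $\lambda=\lambda(X)\in\mathcal N$ and $\alpha=G(\lambda)$. Let $B$ be $B^\circ$ with entry $\beta$ replaced by $A_\alpha$.*

*Alice holds $(G,A)$ and Bob holds $(X,B)$. They deterministically exchange $D$ ternary symbols, and the transcript $\pi$ determines a guess $\hat\alpha$. Let $0<\delta<1$, $Z=\ln(3^{D+1}/\delta)$ and $M\ge Z/\delta^2$. Then there are sets $\mathcal L(\pi)$ of size at most $2M^2$ with*

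$$\Pr[\hat\alpha=\alpha,\ \lambda\notin\mathcal L(\pi)]\le5\delta .$$

*Proof.* Let $P$ be the true law, and let $P_0$ be the law when Bob holds $B^\circ$ instead of $B$. The inputs reaching a vertex $v$ of the protocol tree form a rectangle $\mathcal A_v\times\mathcal B_v$. Call $v$ *common* if $P(\mathcal A_v)\ge e^{-Z}$. Under $P_0$, an uncommon vertex is visited with probability at most $3^{D+1}e^{-Z}=\delta$.

*Lists.* Let $v$ be common. Given $\mathcal A_v$, the pair $(G,A)$ has relative entropy at most $Z$ with respect to the uniform law. For $l\in\mathcal N$, let $t_v(l)$ be the total variation distance, given $\mathcal A_v$, between $(A,G(l))$ and $(A,c)$, where $c$ is uniform and independent. Superadditivity of relative entropy and Pinsker's inequality give two facts:

- $\sum_lt_v(l)^2\le Z/2$;
- given $\mathcal A_v$, the pair $(c,A_c)$ is within $\sqrt{Z/(2M)}\le\delta$ of uniform.

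So $\mathcal L_v=\{l:t_v(l)>\delta\}$ has at most $M/2$ elements. For $l\notin\mathcal L_v$, the pair $(G(l),A_{G(l)})$ is within $2\delta$ of uniform given $\mathcal A_v$.

Put $\mathcal L_v=\emptyset$ for uncommon $v$. The root's list is also empty. Let $\mathcal L(\pi)$ be the union of $\mathcal L_{v'}$ over all children $v'$ of vertices on the path $\pi$. Its size is at most $3DM/2\le2M^2$.

*Stopping.* Let $\mathsf v$ be the first vertex on the path that has a child whose list contains $\lambda$, or the leaf if there is none. Then $\lambda\notin\mathcal L_{\mathsf v}$. For a possible value $(v,l)$ of $(\mathsf v,\lambda)$, the corresponding event is $\mathcal A_v\times(\mathcal B_v\cap\{\lambda=l\})$. Define the probability measure $Q(v,l,c)=P_0(\mathsf v=v,\lambda=l)/M$.

Let $\phi_1(c,o)$ be the density of $(G(l),A_{G(l)})$ given $\mathcal A_v$. Let $\phi_2(o)$ be the $P_0$-density of $B^\circ_\beta$ given $\mathcal B_v$ and $\lambda=l$. Both densities are relative to uniform laws. Planting a value $o$ at position $\beta$ has the same law as conditioning on $B^\circ_\beta=o$. Therefore, wherever $Q>0$,

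$$P(\mathsf v=v,\lambda=l,\alpha=c)=Q(v,l,c)\cdot\frac1{|\Omega|}\sum_o\phi_1(c,o)\,\phi_2(o).$$

Now use $1-\phi_1\phi_2\le(1-\phi_1)_++(1-\phi_2)_+$. It shows that the distance between $Q$ and the $P$-law of $(\mathsf v,\lambda,\alpha)$ is at most the sum of the $P_0$-expected distances of $\phi_1$ and $\phi_2$ from uniform.

The first expectation is at most $\delta+2\delta$. Under $P_0$, the entries of $B^\circ$ are independent of each other and of $\lambda$, so

$$\sum_cI(B^\circ_c;\mathsf v,\lambda)\le I(B^\circ;\mathsf v\mid\lambda)\le Z .$$

By Pinsker's inequality, the second expectation is at most $\delta$. The two laws are thus within $4\delta$.

On the event in the lemma, $\mathsf v$ is a leaf and $\alpha=\hat\alpha(\mathsf v)$. This has $Q$-probability at most $1/M\le\delta$. ∎

#### A.4.5 Proof of Theorem 3

**Step 1: parameters.** Use Case II with $m=\lfloor d_x/2\rfloor$ for the $d_x$ term. Use Case I with $m=d_y$ for the $d_y$ term, which matters only if $d_y\ge d_x$.

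Let $b=\lfloor d_x/(C\Lambda^2)\rfloor$. The dimension assumption gives $b\ge\max\{2,d_x^{1/3}\}$. Choose

$$R=\frac1{\gamma_2a}\ \ \text{(Case II)},\qquad R=\max\Big\{\frac1{\gamma_2a},\frac C{\sqrt{a\epsilon b}}\Big\}\ \ \text{(Case I)}.$$

Let $E=c\epsilon^{-2}$. Since $a\ge1/K$, we have $E\ge2R$ once $\epsilon\sqrt K$ is small enough. Let $h$ be maximal with $2R_h\le E$, and put $b_h=\min\{b,\lfloor E/R_h\rfloor\}$. Then

$$b_hR_h\le E,\qquad\frac E{4RC_0^h}\le T\le E,\qquad h\le1+\frac{C\log(1/\epsilon)}{\log d_x}.\tag{9}$$

Both $h$ and $s$ are $O(\Lambda)$. So $(z,t)$ fits into $d_x/2$ coordinates, and $m\ge C\log N$. The functions ignore the unused coordinates of $x$.

Let $\varrho=\epsilon\bar L/(L\epsilon_0)$. In Case I, put

$$f^{(k)}=\frac L{\bar L}\varrho^2\bar f^{(k)}(\cdot/\varrho),\qquad g^{(k)}=\frac L2\varrho^2\bar g^{(k)}(\cdot/\varrho).$$

In Case II, apply the first scaling to $\bar f^{(k)}+\bar g^{(k)}$, and put $g^{(k)}=\frac L4\|y\|^2$.

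Lemma 6 gives Assumptions 1–2. In particular, the lower-level Hessian blocks in Case I have Lipschitz constant $CL/(\varrho abR^2)\le L$. The gradient norms in Assumption 2 are $O(\epsilon)$, and the initial gap is at most $C\epsilon^2E\le\Delta$. By Lemma 8, every $\epsilon$-stationary point determines $e_T$.

Extend the local rules of the protocol to invalid data arbitrarily. With probability at least $0.45$, the data are valid and the output determines $e_T$.

**Step 2: a cheap cut.** For $0\le\iota<\lceil r/2\rceil$, let $V_i$ be the set of nodes within distance $\iota$ of $S_i$. The *cut* at radius $\iota$ consists of all edges leaving some $V_i$. Each edge belongs to at most two of these cuts. So for some $\iota$, the expected number of bits crossing the cut, counted on valid data, is at most $4\mathsf B/r$. Fix this $\iota$.

By Markov's inequality, with probability at least $0.35$, the data are valid, the output determines $e_T$, and at most $40\mathsf B/r$ bits cross the cut. Fix the protocol's randomness so that this remains true.

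**Step 3: every key is on a short list.** The symbols on the edges between $V_A$ and $V_B$ form a two-party protocol, with silence as the third symbol. Append two messages. The side holding the output announces the decoded element of $\mathcal E$, and Alice announces its position in $A_T$. Default values are used if decoding fails. The length is $D\le K^2\tau+O(\log N)$, so $M$ meets the requirement of Lemma 9 with $\delta=1/(50T)$.

Fix $j$, and condition on the following information $\mathcal W_j$:

- all colors;
- the tables $G_l$ and the values $G_l(\lambda_l)$ for $l\ne j$;
- the lists $A_l$ and $B_l$ for $l<j$;
- the differences $\beta_l-\beta_j$ for $l>j$.

This changes the law of $X=(\xi_1,\dots,\xi_n)$. However, $G_j$, $\beta_j$ and $(A_l,B_l^\circ)_{l\ge j}$ remain uniform, mutually independent, and independent of $X$. The offsets $o_l=\alpha_l-G_j(\lambda_j)$ for $l\ge j$ are now fixed. Merge the layers $l\ge j$ by putting

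$$A_c=(A_{l,\,c+o_l})_{l\ge j},\qquad B_c=(B_{l,\,c+\beta_l-\beta_j})_{l\ge j}.$$

This is the setting of Lemma 9, with $G=G_j$, $\lambda=\lambda_j$ and $\beta=\beta_j$. The guess is Alice's announcement minus $o_T$. We obtain a list $\mathcal L_j$ of size at most $2M^2\le e^m$, determined by $\mathcal W_j$ and the two-party transcript. A union bound over $j$ costs $5\delta T=0.1$, so

$$\Pr\big[\text{at most }40\mathsf B/r\text{ bits cross the cut, and }\lambda_j\in\mathcal L_j\text{ for all }j\big]\ge\tfrac14.\tag{10}$$

**Step 4: short lists need many bits.** Put $\mathsf n=mT$. Suppose, for a contradiction, that

$$\frac{40\mathsf B}r\le\frac{n\mathsf n}{\ln(2K^2\tau+1)}.$$

Then at most $e^{n\mathsf n}$ cut transcripts are compatible with the event in (10).

Fix all $G_j,A_j,B_j^\circ,\beta_j$, which are independent of $X$. Let $\zeta$ consist of the colors, the pointers $\alpha_j$, and the two appended messages. It takes at most $17^{\mathsf n}M^TNM\le e^{4\mathsf n}$ values.

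For each value of $\zeta$, run the protocol with the colors and the lists $B_j$ prescribed by $\zeta$, and let $X$ vary over its whole cube. Inputs outside the sets $V_i$ are then fixed, and inputs inside $V_i$ depend only on $\xi_i$. So the cut transcripts partition the cube into product sets $\mathcal X_1\times\dots\times\mathcal X_n$.

The cut transcript and $\zeta$ determine everything sent or received outside the $V_i$, in particular at Alice's nodes. They therefore determine the two-party transcript and all the lists $\mathcal L_j$. Consequently, the event in (10) is contained in the union, over $\zeta$ and over compatible cut transcripts, of the sets

$$(\mathcal X_1\times\dots\times\mathcal X_n)\cap\{\lambda_j\in\mathcal L_j\text{ for all }j\}.$$

Product sets of measure below $e^{-7n\mathsf n}$ contribute at most $e^{4\mathsf n+n\mathsf n-7n\mathsf n}\le e^{-2\mathsf n}$ in total.

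Consider any other product set, with factors of measures $m_1,\dots,m_n$. Conditionally on it, the vectors $\sqrt m\,\xi_i\in\mathbb R^{\mathsf n}$ are independent, with maximal densities $1/(2^{\mathsf n}m_i)$. By Lemma 11 and the AM–GM inequality, the maximal density $\mathcal M$ of their sum satisfies

$$\mathcal M^{-2/\mathsf n}\ge\frac4e\sum_im_i^{2/\mathsf n}\ge ne^{-14}.$$

Prescribing $(\lambda_1,\dots,\lambda_T)$ confines this sum to a ball of radius $\eta_0\sqrt{n\mathsf n}$. That ball has volume at most $(\sqrt{2\pi e}\,\eta_0\sqrt n)^{\mathsf n}$. So each prescription has conditional probability at most $(5e^7\eta_0)^{\mathsf n}=(5e^{-9})^{\mathsf n}$.

The lists allow at most $e^{\mathsf n}$ prescriptions, and the product sets for one value of $\zeta$ are disjoint. These product sets therefore contribute at most $e^{5\mathsf n}(5e^{-9})^{\mathsf n}\le e^{-2\mathsf n}$.

The total is at most $2e^{-2\mathsf n}<1/4$, contradicting (10). Hence

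$$\mathsf B\ge\frac{r\,n\,m\,T}{40\ln(2K^2\tau+1)}.$$

By (9), $T\ge c\,\epsilon^{C/\log d_x}\epsilon^{-2}/R$. In Case II, $1/R\ge ca$. In Case I, $1/R\ge c\min\{a,\sqrt{a\epsilon d_x}\}/\Lambda$. Taking the larger of the two resulting bounds proves the theorem. ∎

### A.5 Additional Lemmas

**Lemma 10** (Vershynin, 2018, Theorem 4.4.5). *An $m\times b$ matrix with independent centered entries of subgaussian norm at most $\varsigma$ has operator norm at most $C\varsigma(\sqrt m+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$.*

We apply it with $t=\sqrt m$. The entries of both $\Xi_{i,j}$ and $U_j$ have $\varsigma=O(m^{-1/2})$, by Hoeffding's inequality.

**Lemma 11** (Bobkov and Chistyakov, 2014, Theorem 1; see also Ram and Sason, 2016, Eq. (67)). *Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^q$ with bounded densities, and let $\mathcal M(\cdot)$ denote the essential supremum of a density. Then*

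$$\mathcal M(X_1+\dots+X_n)^{-2/q}\ge\frac1e\sum_{i=1}^n\mathcal M(X_i)^{-2/q}.$$
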